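# Optimal mean-field costs of multilevel Stein variational gradient descent with a Coulomb kernel for posteriors with a jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much multilevel Stein variational gradient descent can gain when the posterior has a jump. The setting is the continuous-time mean-field limit on the torus with a fixed kernel of Coulomb type. The posterior is bounded above and below and jumps across a smooth interface. Level $\ell$ costs $s^{\gamma\ell}$ per unit of time, smears the jump over a width $s^{-\omega\ell}$, has $L^2$ error of order $s^{-\alpha\ell}$, and errs by $O(s^{-\beta\ell})$ in the probability of either side, where $0<\alpha<\beta\le2\alpha\le\omega$. For an explicit class of initial distributions, the single-level method needs costs of exact order $\epsilon^{-(\gamma+\omega)/\alpha}\log\epsilon^{-1}$ to reach Hellinger accuracy $\epsilon$. We give multilevel tolerances with costs $O(\epsilon^{-\max\{\gamma/\alpha,\,(\gamma+\omega)/\beta\}})$. For all such rates and in every dimension, we construct a Bayesian inverse problem on which no coarse-to-fine schedule has costs of lower order. The speedup, which is logarithmic in the existing analyses, thus becomes a power of $\epsilon^{-1}$. Depending on the rates, the power can be arbitrarily large, and the speedup can exceed the cost ratio of the finest to the coarsest level.

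## 1 Introduction

In Bayesian inverse problems, a posterior $\pi$ is usually accessible only through approximations $\pi^{(\ell)}$ whose accuracy and costs grow with the level $\ell$. Alsup, Venturi, and Peherstorfer [1] proposed running Stein variational gradient descent (SVGD) [14] on these levels one after another. Their cost bound for this multilevel SVGD (MLSVGD) improves on the single-level bound by a factor $\log\epsilon^{-1}$. It rests on exponential decay of the Kullback–Leibler (KL) divergence at a rate common to all levels. They expect a polynomial speedup when this assumption fails and leave the question open [1, Remark 2].

The forward models in [1] need to converge only in $L^2$. This admits discontinuous parameter-to-observable maps, which arise when a front passes a sensor or a threshold is crossed. Each discretization smears the discontinuity over a width $w_\ell$. We show that, for the kernel considered here, the smeared jump acts as a membrane. Near the target, SVGD equilibrates each side at a rate of order one but exchanges mass between the sides at a rate of order $w_\ell$. Coarse levels are therefore faster as well as cheaper, which changes both the attainable speedup and the right way to choose tolerances.

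**Our contributions.** We work in the continuous-time mean-field limit on the torus, with the kernel of Section 2.1 and with hierarchies satisfying Assumptions 1–3 below.

**(1)** For initial distributions that are close to $\pi$ but misweight the two sides, single-level SVGD has costs of exact order $\epsilon^{-(\gamma+\omega)/\alpha}\log\epsilon^{-1}$ (Proposition 1). From the same initial distributions and a sufficiently fine first level, balancing the SVGD error with the discretization error as in [1, 2] removes only the logarithm (Proposition 2).

**(2)** Solving the coarse levels well beyond their discretization error gives costs $O(\epsilon^{-\max\{\gamma/\alpha,(\gamma+\omega)/\beta\}})$ from every smooth positive initial density (Proposition 3).

**(3)** This order cannot be improved under the assumptions. On one fixed inverse problem, it is a lower bound for all coarse-to-fine schedules, even those chosen with full knowledge of the problem (Theorem 1).

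**(4)** For the problem of locating a front, the polynomial speedup also holds when SVGD starts from the uniform prior. If the posterior odds of the two sides are $e^a$, single-level SVGD stalls at the odds $1+a$ (Theorem 2).

**Related work on multilevel methods.** The analysis of [1] was extended in [2] to general decay factors, which must still be uniform over the levels. Weissmann, Wilson, and Zech [18] show that a logarithmic gain is optimal in an abstract model of uniformly linearly convergent iterations. Neither result applies here, because the convergence rates tend to zero with the level. A hierarchy in the number of particles is studied in [19], and randomized multilevel gradients give polynomial gains in convex optimization [17]. Spending extra iterations on coarse levels, because fine levels cannot remove certain errors, is the principle of cascadic multigrid [3]. Proposition 3 uses this principle for a nonlinear flow.

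**Related work on the convergence of SVGD.** The gradient flow structure of SVGD is developed in [13, 9], and [9] identifies obstructions to exponential convergence for smooth kernels. Carrillo, Skrzeczkowski, and Warnett [4] proved the first Stein log-Sobolev inequalities, for kernels with quadratic Fourier decay that are weighted by the target. The closest result to ours is by Chizat, Colombo, Colombo, and Fernández-Real [5]. They prove global exponential convergence for the Coulomb kernel on the torus, with a rate depending on a Sobolev norm of the potential. That norm diverges along our hierarchies, and we find the exact order of the rate.

Score-based methods are known to misweight modes separated by regions of low density [20], and annealing has been proposed as a remedy for SVGD [7]. Our densities are uniformly bounded above and below, so Langevin diffusion converges at a level-independent rate [11]. The slowdown here has a different cause.

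Our proofs borrow two tools from the theory of compressible fluids [12]: renormalization of the continuity equation [8] and testing with a right inverse of the divergence [10]. The separation into fast and slow motion is in the spirit of [16].

## 2 Preliminaries: Approximating measures with Coulomb-kernel SVGD

Let $\Theta=(\mathbb R/\mathbb Z)^d$ with $d\ge1$. We identify distributions with their densities, and all initial densities are smooth and positive. Constants $C,c>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on the level, the time, the accuracy $\epsilon$, or the schedule. We use the standard inequalities

$$
\tfrac14\|\mu-\eta\|_{L^1}^2\le 2\,\mathrm d_{\rm Hell}(\mu,\eta)^2=\int(\sqrt\mu-\sqrt\eta)^2\le \mathrm{KL}(\mu\|\eta)\le\int\frac{(\mu-\eta)^2}{\eta}. \tag{1}
$$

### 2.1 Mean-field SVGD

Let $k$ be the kernel for which convolution acts as $(-\Delta)^{-1}$ on functions of mean zero and as the identity on constants. For $d=1$ it is the Lipschitz kernel $k(x)=1+\frac12(x^2-|x|+\frac16)$, $|x|\le1$. For $d\ge2$ it has the Coulomb singularity. The associated norm on vector fields,

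$$
\|\phi\|_{\mathcal H}^2=\Big|\int\phi\Big|^2+\int|\nabla\phi|^2,
$$

is equivalent to the $H^1$ norm.

For a smooth positive target $\eta\propto e^{-V}$, mean-field SVGD is

$$
\partial_t\mu+\nabla\cdot(\mu v)=0,\qquad v=-k*(\nabla\mu+\mu\nabla V). \tag{2}
$$

It has a unique global smooth positive solution (Appendix A). Integration by parts gives, for all $\phi\in H^1(\Theta)^d$,

$$
\langle v,\phi\rangle_{\mathcal H}=\int\frac\mu\eta\,\nabla\cdot(\eta\phi),\qquad \frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\mu_t\|\eta)=-\|v_t\|_{\mathcal H}^2. \tag{3}
$$

### 2.2 Schedules and computational costs

A *schedule* consists of levels $\ell_0\le L$ and times $T_{\ell_0},\dots,T_L\ge0$. Starting from $\mu_0$, MLSVGD integrates (2) with target $\pi^{(\ell)}$ for time $T_\ell$, in increasing order of $\ell$. As in [1], its costs are $\sum_\ell c_\ell T_\ell$.

Let $c^*_{\rm ML}(\epsilon)$ be the infimum of the costs over all schedules whose output is within Hellinger distance $\epsilon$ of $\pi$. Let $c^*_{\rm SL}(\epsilon)$ be the same infimum over schedules that use only one level $L$, where $\mathrm d_{\rm Hell}(\pi^{(L)},\pi)\le\epsilon$.

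Following the analysis in [1], we describe particular schedules by *tolerances* $\tau_\ell$. Level $\ell$ is then stopped at the first time at which $\mathrm{KL}(\mu_t\|\pi^{(\ell)})\le\tau_\ell^2$.

## 3 Continuous MLSVGD for targets with a jump and its cost complexity

### 3.1 Assumptions for the cost complexity analysis

Let $\Theta$ be the disjoint union of two nonempty connected open sets $\Omega_+,\Omega_-$ and their common smooth boundary $\Sigma$. Write $S_w=\{\operatorname{dist}(\cdot,\Sigma)<w\}$, and fix $w_0\in(0,1]$ such that $S_{2w_0}$ is a tubular neighborhood of $\Sigma$. Then $|S_w|\asymp w$ for $w\le w_0$.

Fix $s>1$, $\gamma>0$, and $0<\alpha<\beta\le2\alpha\le\omega$, and set

$$
\delta_\ell=s^{-\alpha\ell},\qquad m_\ell=s^{-\beta\ell},\qquad w_\ell=w_0s^{-\omega\ell}.
$$

We often use that $w_\ell\le\delta_\ell^2\le m_\ell\le\delta_\ell$ and that $m_\ell/\delta_\ell\to0$.

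**Assumption 1.** The costs per unit of time are $c_\ell=c_0s^{\gamma\ell}$ with $c_0>0$.

**Assumption 2 (Jump).** The densities $\pi^{(\ell)}$ are smooth. There are a constant $A\ge1$ and a smooth positive function $r$ such that, for all $\ell$,

$$
A^{-1}\le\pi^{(\ell)}\le A,\qquad |\nabla\pi^{(\ell)}|\le A\big(1+w_\ell^{-1}\mathbf 1_{S_{w_\ell}}\big),\qquad \pm\log\frac{\pi^{(\ell)}}r\ge\frac1A\ \text{ on }\Omega_\pm\setminus S_{w_\ell}.
$$

**Assumption 3 (Errors).** The probability density $\pi$ satisfies

$$
\|\pi^{(\ell)}-\pi\|_{L^2}\asymp\delta_\ell,\qquad |\pi^{(\ell)}(\Omega_+)-\pi(\Omega_+)|\lesssim m_\ell .
$$

The function $r$ separates the values of the density on the two sides. The assumptions give $\mathrm d_{\rm Hell}(\pi^{(\ell)},\pi)\asymp\delta_\ell$ and $\mathrm{KL}(\pi^{(\ell)}\|\pi)\asymp\delta_\ell^2$. In this notation, the bound of [1, Proposition 3] for uniformly exponential convergence reads $\epsilon^{-\gamma/\alpha}$.

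### 3.2 The mass on the two sides of the jump

The mass $\mu_t(\Omega_+)$ changes through a flux across $\Sigma$, which is hard to estimate directly. We instead measure the mass that sits at high density. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-\frac1{2A}]$ and equals one on $[\frac1{2A},\infty)$, and define

$$
B(\mu)=\int\mu\,\chi\Big(\log\frac\mu r\Big).
$$

The integrand is Lipschitz in $\mu$. With Assumption 2, this gives

$$
|B(\mu)-B(\eta)|\le C\,\mathrm d_{\rm Hell}(\mu,\eta),\qquad B(\pi)=\pi(\Omega_+),\qquad |B(\pi^{(\ell)})-\pi^{(\ell)}(\Omega_+)|\le Cw_\ell. \tag{4}
$$

On level $\ell$ we write $w=w_\ell$ and

$$
E=\mathrm{KL}(\mu\|\pi^{(\ell)}),\quad D=\|v\|_{\mathcal H},\quad p=\mu(\Omega_+)-\pi^{(\ell)}(\Omega_+),\quad q=B(\mu)-B(\pi^{(\ell)}).
$$

Thus $\dot E=-D^2$. Lemma 1 in Appendix B gives the Stein log-Sobolev inequality

$$
E\le Cw^{-1}D^2. \tag{5}
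$$

Lemma 2 in Appendix C gives constants $C_1\ge1$ and $e_*,w_*>0$ such that, whenever $E\le e_*$ and $w\le w_*$,

$$
q^2\le E\le C_1(D^2+q^2), \tag{6}
$$

$$
|\dot q|\le C_1(\sqrt w\,D+D^2). \tag{7}
$$

Inequality (6) says that $q$ is the only slow variable. Inequality (7) is the key estimate. It holds because $B$ changes only where the density lies inside the gap between the two sides, and this set is small. It yields our lower bounds, since fine levels cannot quickly correct the mass. It also yields our upper bound, since they do not spoil a mass that is already correct.

We call a time *fast* if $E\ge2C_1q^2$, and we set

$$
Y_\sigma^\pm=\pm q-4C_1E-\sigma\sqrt E .
$$

Lemma 3 in Appendix D shows that $q$ hardly moves during fast times and that a positive $Y_\sigma^\pm$ decays at a rate at most $Cw/\sigma$.

When the target is switched from $\pi^{(\ell)}$ to $\pi^{(\ell+1)}$, the new values $q',E'$ satisfy

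$$
|q'-q|\le Cm_\ell,\qquad E'\le2E+C\delta_\ell^2. \tag{8}
$$

The first bound follows from (4) and Assumption 3. The second follows from Assumption 3 and Jensen's inequality in the form $\int\mu\log(\eta/\eta')\le\mathrm{KL}(\mu\|\eta)+\log\int\eta^2/\eta'$.

Finally, we call $\mu_0$ *misweighted* if

$$
\mathrm{KL}(\mu_0\|\pi)<\kappa\,|\mu_0(\Omega_+)-\pi(\Omega_+)|,
$$

where $\kappa>0$ is the constant of Lemma 3(iv). Such densities always exist. Rescaling $\pi$ on $\Omega_\pm$ so as to move a small mass $\zeta$ produces a KL divergence $O(\zeta^2)$, and a sufficiently fine mollification preserves the strict inequality.

### 3.3 Cost complexity of single-level SVGD

**Proposition 1.** *If Assumptions 1–3 hold, then, as $\epsilon\to0$,*

$$
c^*_{\rm SL}(\epsilon)\lesssim\epsilon^{-(\gamma+\omega)/\alpha}\log\epsilon^{-1}.
$$

*If $\mu_0$ is misweighted, then $c^*_{\rm SL}(\epsilon)$ is of exactly this order.*

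*Proof.* Choose $L$ with $\delta_L\asymp\epsilon$ and $\mathrm d_{\rm Hell}(\pi^{(L)},\pi)\le\epsilon/2$. The initial KL divergence is bounded uniformly in $L$. By (5) and (1), a time $Cw_L^{-1}\log\epsilon^{-1}$ suffices, which proves the upper bound.

Conversely, let $L$ and $T$ be admissible in the definition of $c^*_{\rm SL}(\epsilon)$. Then $\delta_L\le C\epsilon$, and $|q(T)|\le C\epsilon$ by (4). For misweighted $\mu_0$ and large $L$, Lemma 3(iii) and (iv) give

$$
|q(t)|\ge c\,e^{-Cw_Lt},\qquad t\ge0. \tag{9}
$$

Hence $T\ge cw_L^{-1}\log\epsilon^{-1}$. Since $c_L/w_L\gtrsim\epsilon^{-(\gamma+\omega)/\alpha}$, the claim follows. ∎

**Discussion of the single-level costs.** By (5), (6), and (9), the best exponential rate on level $\ell$ is of exact order $w_\ell$ as $\ell\to\infty$. Every level converges exponentially, but the uniformity required in [1, Assumption 3] and [2, Assumption 5] fails.

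### 3.4 Cost complexity of MLSVGD

In this subsection, the first level $\ell_0$ is independent of $\epsilon$, and $L$ is the least level with $\delta_L\le\kappa_1\epsilon$ for a sufficiently small constant $\kappa_1$. All tolerances satisfy $\tau_\ell\lesssim\delta_\ell$. By (1), the output is then within Hellinger distance $C\delta_L\le\epsilon$ of $\pi$. By (8),

$$
E\le C\delta_\ell^2\quad\text{throughout every level }\ell>\ell_0. \tag{10}
$$

We write $q_\ell$ for the value of $q$ at the end of level $\ell$. We first consider tolerances proportional to the discretization error, as in [1, Proposition 3] and [2].

**Proposition 2.** *If Assumptions 1–3 hold and $\tau_\ell=\tau_0\delta_\ell$ with fixed $\tau_0>0$, then MLSVGD has costs $O(\epsilon^{-(\gamma+\omega)/\alpha})$. If $\mu_0$ is misweighted and $\ell_0$ is sufficiently large, then the costs are of exactly this order.*

*Proof.* By (5) and (10), $T_\ell\le C/w_\ell$ for $\ell>\ell_0$. This gives the upper bound.

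For the lower bound, suppose that Lemma 3(iv) holds with the plus sign; the other case is symmetric. Fix $\sigma\le\sigma_0$ with $2C_1\sigma^2s^{2\alpha}\le1$. We claim that $q_\ell\ge\sigma\tau_\ell$ for all $\ell\ge\ell_0$.

For large $\ell_0$, the first level starts with $E>\tau_{\ell_0}^2$ and so ends with $E=\tau_{\ell_0}^2$. Since $Y^+_\sigma$ stays positive by Lemma 3(iii), the claim holds for $\ell_0$.

Assume the claim for $\ell-1$. By (8), level $\ell$ starts with $q\ge\sigma\tau_{\ell-1}-Cm_\ell$. Until it stops, we have $E>\tau_\ell^2$, so every time with $|q|\le\sigma\tau_{\ell-1}$ is fast. By Lemma 3(i) and (10), the integral of $|\dot q|$ over these times is at most $Cm_\ell$. Therefore

$$
q_\ell\ge\sigma\tau_{\ell-1}-Cm_\ell\ge\sigma\tau_\ell,
$$

provided that $\ell_0$ is large. This proves the claim.

Fix $n$ with $\sigma s^{\alpha n}\ge2$. The claim and $q_L\le\tau_L$ give $q_{L-n}-q_L\ge\tau_L$. Using (7), (8), (10), and the Cauchy–Schwarz inequality, we obtain

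$$
\tau_0\delta_L\le C\sum_{\ell=L-n+1}^L\big(m_\ell+\delta_\ell\sqrt{w_\ell T_\ell}\big).
$$

For large $L$, one of these $n$ levels must have $T_\ell\ge c/w_\ell$. Its costs are at least $c\,c_L/w_L$. ∎

The next schedule settles the mass on an intermediate level and uses the remaining levels only to sharpen the jump.

**Proposition 3.** *Let Assumptions 1–3 hold. Let $J$ be the least level with $m_J\le\kappa_1\delta_L$, and set*

$$
\tau_\ell=m_\ell\quad(\ell\le J),\qquad \tau_\ell=\delta_\ell\quad(J<\ell\le L).
$$

*For every smooth positive $\mu_0$ and all small $\epsilon$, MLSVGD reaches accuracy $\epsilon$ with*

$$
\sum_\ell T_\ell\lesssim\epsilon^{-\omega/\beta},\qquad \sum_\ell c_\ell T_\ell\lesssim\epsilon^{-\max\{\gamma/\alpha,\,(\gamma+\omega)/\beta\}}.
$$

*Proof.* For small $\epsilon$ we have $\ell_0<J<L$. By (10), there is a fixed level beyond which $E\le e_*$ and $w\le w_*$. By (5), any fixed number of initial levels contributes bounded time and costs. We may therefore assume that $\ell$ is large.

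Let $\ell\le J$. By (6) and (8), level $\ell$ starts with $|q|\le Cm_\ell$. Lemma 3(ii) and (10) show that $E\le Cm_\ell^2$ after a time $C\ell$. By (5), a further time $C/w_\ell$ reduces $E$ to $m_\ell^2$. Thus $T_\ell\le C/w_\ell$.

Now let $\ell>J$, and let $Q_\ell$ be the quantity $Q$ of Lemma 3(ii) on this level. By (8) and (10), $Q_\ell\le|q_{\ell-1}|+C'm_\ell$ for a constant $C'$. We show by induction that

$$
|q_\ell|\le m_J+C'\sum_{j=J+1}^{\ell}m_j,\qquad J\le\ell\le L. \tag{11}
$$

For $\ell=J$ this follows from (6). If it holds for $\ell-1$, then $Q_\ell$ is bounded by the right-hand side of (11), which is at most $C\kappa_1\delta_L$. For small $\kappa_1$ we get $2C_1Q_\ell^2\le\delta_L^2\le\tau_\ell^2$. Hence Lemma 3(ii) applies until level $\ell$ stops. It gives $|q_\ell|\le Q_\ell$, which proves (11). Together with (10), it also gives $T_\ell\le C$.

The total time is thus $O(w_J^{-1}+L)$, and the costs are $O(c_J/w_J+c_L)$. It remains to insert $s^J\asymp\epsilon^{-1/\beta}$ and $s^L\asymp\epsilon^{-1/\alpha}$. ∎

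**Discussion of the multilevel costs.** For misweighted $\mu_0$, Propositions 1 and 3 give

$$
\frac{c^*_{\rm SL}(\epsilon)}{c^*_{\rm ML}(\epsilon)}\gtrsim\epsilon^{-\min\{\omega/\alpha,\ (\gamma+\omega)(1/\alpha-1/\beta)\}}\log\epsilon^{-1}. \tag{12}
$$

The exponent tends to infinity with $\omega$. For small $\gamma$ it exceeds $\gamma/\alpha$, so the speedup is larger than $c_L/c_1$. This is possible because MLSVGD also shortens the total integration time.

The tolerances are not monotone. Level $J$ is solved to accuracy of order $\epsilon$, although its discretization error is of order $\epsilon^{\alpha/\beta}$, and the tolerance is relaxed on the next level.

## 4 A matching lower bound for Bayesian inverse problems

Consider the uniform prior, a scalar observation $y=0$, and Gaussian noise of variance $\Gamma$. The posterior is $\pi\propto\exp(-G^2/(2\Gamma))$, and $\pi^{(\ell)}$ is obtained by replacing the forward model $G$ with $G_\ell$.

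A lower bound for all schedules has to exclude cancellations. For example, a schedule might leave a coarse level at the moment when the mass passes through its true value. We prevent this by giving all levels a mass error of the same sign and proving that SVGD never overshoots.

**Theorem 1.** *Let $d\ge1$, $s>1$, $\gamma>0$, and $0<\alpha<\beta\le2\alpha\le\omega$. There are forward models with $\|G-G_\ell\|_{L^2}\lesssim s^{-\alpha\ell}$ whose posteriors satisfy Assumptions 2 and 3, and a misweighted initial density $\mu_0$, such that for the flow (2) with the costs of Assumption 1,*

$$
c^*_{\rm ML}(\epsilon)\asymp\epsilon^{-\max\{\gamma/\alpha,\,(\gamma+\omega)/\beta\}}\qquad(\epsilon\to0).
$$

*In particular, both sides of (12) have the same order for this problem.*

*Proof.* The upper bound is Proposition 3. We prove the lower bound in five steps.

*Step 1: Construction.* Write $x=\theta_1$ for the first coordinate, and take $\Omega_+=\{|x|<\frac14\}$, $w_0=\frac1{16}$, and $r=1$. All densities and potentials depend only on $x$ and are even, so we describe them on $[0,\frac12]$.

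Let $\Phi$ be smooth and nondecreasing, with $\Phi=0$ on $(-\infty,-1]$ and $\Phi=1$ on $[1,\infty)$. Let $\psi$ be smooth, even, and $1$-periodic, with $0\le\psi\le1$ and $\psi'>0$ on $(0,\frac12)$. Set

$$
V=\tfrac14\mathbf 1_{\Omega_-},\qquad V_\ell(x)=a_\ell\,\Phi\Big(\frac{x-1/4}{w_\ell}\Big)+\delta_\ell\psi(x).
$$

With $\Gamma=1$, $G=(2+2V)^{1/2}$, and $G_\ell=(2+2V_\ell)^{1/2}$, we have $\pi\propto e^{-V}$ and $\pi^{(\ell)}\propto e^{-V_\ell}$.

For large $\ell$, Assumption 2 holds with one constant $A$ for all $a_\ell\in[\frac18,\frac38]$. This fixes the functional $B$. Moreover, $B(\pi^{(\ell)})=(1+e^{-a_\ell})^{-1}+O(\delta_\ell)$, and $B(\pi^{(\ell)})$ is continuous in $a_\ell$.

Let $M\ge1$ be a constant to be chosen. For all large $\ell$ we have $Mm_\ell\le\delta_\ell$, and the intermediate value theorem gives $a_\ell=\frac14+O(\delta_\ell)$ such that

$$
b_\ell:=B(\pi^{(\ell)})-B(\pi)=Mm_\ell .
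$$

Then $\|G_\ell-G\|_{L^2}+\|\pi^{(\ell)}-\pi\|_{L^2}\le C\delta_\ell$. On $[0,\frac18]$, the density $\pi$ is constant while $\pi^{(\ell)}\propto e^{-\delta_\ell\psi}$, so $\|\pi^{(\ell)}-\pi\|_{L^2}\ge c\delta_\ell$. Together with (4), this verifies Assumption 3.

The constants in these $L^2$ bounds, and all constants up to (17), are independent of $M$. We first choose $M$ large and then $\ell_*$ large. The hierarchy consists of the levels $\ell>\ell_*$, and $\mu_0=\pi^{(\ell_*)}$. Renumbering the levels from one changes only constants.

The density $\mu_0$ is misweighted, because its KL divergence from $\pi$ is at most $C\delta_{\ell_*}^2$ and its mass error is at least $(M-C)\delta_{\ell_*}^2$. Now fix any schedule, and assign time zero to the levels that it skips.

*Step 2: Pointwise bounds.* By uniqueness, $\mu_t$ depends only on $x$ and is even. The velocity points in the $x$ direction, vanishes at $x=0$ and $x=\frac12$, and satisfies $v''=\mu'+\mu V_\ell'$. Integrating this equation gives

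$$
v'=\mu-1+I-\bar I,\qquad I(x)=\int_0^x\mu V_\ell',\qquad \bar I=2\int_0^{1/2}I. \tag{13}
$$

Let $g=(1/\mu)'$. Along the particle paths $\dot X=v(X)$, equation (2) gives

$$
\dot\mu=-\mu v',\qquad \dot g=v''/\mu=-\mu g+V_\ell'. \tag{14}
$$

For large $\ell_*$, each $V_\ell$ is nondecreasing with total increase at most $\frac13$. Hence $|I-\bar I|\le\frac13\max\mu$, and initially $e^{-1/3}\le\mu\le e^{1/3}$. At a maximum of $\mu$ we have $v'\ge\frac23\mu-1$, so the bound $\mu\le\frac32$ is preserved. It follows that $v'\le\mu-\frac12$, so the bound $\mu\ge\frac12$ is preserved as well. With (13) and (14), we conclude that at all times

$$
\tfrac12\le\mu\le\tfrac32,\qquad |v'|\le1,\qquad |v|\le\tfrac14,\qquad g\ge0. \tag{15}
$$

*Step 3: No overshoot.* At a switch from $\eta=\pi^{(\ell)}$ to $\eta'=\pi^{(\ell+1)}$, we use the decomposition from [1],

$$
E'=E+\mathrm{KL}(\eta\|\eta')+\int(\mu-\eta)\log\frac\eta{\eta'}.
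$$

By (1) and (15), $\|\mu-\eta\|_{L^2}^2\le CE$. Thus there is a constant $C_4$ with

$$
\sqrt{E'}\le\sqrt E+C_4\delta_\ell. \tag{16}
$$

Let $R=\max\{C_3,\ 8C_1C_4/(1-s^{-\alpha})\}$, with $C_3$ from Lemma 3, and set $\sigma_\ell=R\delta_\ell$. For large $\ell_*$, summing (16) gives $E\le e_*$ at all times. We also have $w_\ell\le w_*$ and $C_3\sqrt{w_\ell}\le\sigma_\ell\le1/C_3$.

We claim that $Y^+_{\sigma_\ell}>0$ throughout every level $\ell>\ell_*$. Regard $\mu_0$ as the final state of level $\ell_*$, where $q=E=0$. Suppose that $Y^+_{\sigma_\ell}\ge0$ at the end of level $\ell$. By (16) and the choice of $R$,

$$
4C_1E'+\sigma_{\ell+1}\sqrt{E'}\le4C_1E+\sigma_\ell\sqrt E+(4C_1C_4^2+RC_4)\delta_\ell^2 .
$$

On the other hand, $q'=q+M(1-s^{-\beta})m_\ell$ and $m_\ell\ge\delta_\ell^2$. For large $M$, level $\ell+1$ therefore starts with $Y^+_{\sigma_{\ell+1}}>0$. Lemma 3(iii) preserves this inequality, which proves the claim. In particular, $q>4C_1E$ throughout every level $\ell>\ell_*$.

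*Step 4: The costs of correcting the mass.* Suppose that the schedule has total time $T$ and reaches accuracy $\epsilon$. The continuous function $z(t)=B(\mu_t)-B(\pi)$ starts at $b_{\ell_*}$. By (4), it ends at $z(T)\le C_5\epsilon$ for a constant $C_5$.

Let $J$ be the largest level with $b_J\ge2C_5\epsilon$. For small $\epsilon$ we have $J>\ell_*$. Let $t_0$ be the last time at which $z=b_J$. On $[t_0,T]$ we have $z\le b_J$ and $q=z-b_\ell>4C_1E$. Hence only levels $\ell>J$ occur there, and they satisfy $0<q\le b_J$ and $E\le b_J/(4C_1)$.

The dissipation after $t_0$ is at most $E(t_0)$ plus the increases of $E$ at the switches. By (16),

$$
\int_{t_0}^TD^2\,\mathrm dt\le\frac{b_J}{4C_1}+C\sum_{\ell>J}\big(\delta_\ell\sqrt{b_J}+\delta_\ell^2\big).
$$

By Lemma 3(i), the integral of $\sqrt{w_\ell}\,D$ over the part of level $\ell$ after $t_0$ is at most $C\delta_\ell\sqrt{b_J}+Cb_J\sqrt{w_\ell T_\ell}$. We integrate (7) and use $\delta_J^2\le b_J/M$ to obtain

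$$
\frac{b_J}2\le z(t_0)-z(T)\le\frac{b_J}4+\frac{Cb_J}{\sqrt M}+Cb_J\sum_{\ell>J}\sqrt{w_\ell T_\ell}. \tag{17}
$$

For large $M$, the last sum is bounded below by a positive constant. The Cauchy–Schwarz inequality gives $\sum_{\ell>J}T_\ell\ge c/w_J$. The costs are therefore at least $c\,c_J/w_J\asymp\epsilon^{-(\gamma+\omega)/\beta}$.

*Step 5: The costs of the last levels.* By Step 4, $T\ge\frac18$ for small $\epsilon$. Let $\ell(t)$ be the level in use at time $t$, and set $\vartheta=\int_{T-1/8}^T\delta_{\ell(t)}\,\mathrm dt$.

By (15), a particle that ends in $[\frac1{16},\frac3{16}]$ stays in $[\frac1{32},\frac7{32}]$ during $[T-\frac18,T]$. There, $V_\ell'\ge c\delta_\ell$. From (14) and (15) we obtain $-\mu_T'=\mu_T^2g\ge c\vartheta$ on $[\frac1{16},\frac3{16}]$. Since $\pi$ is constant on this interval, $\|\mu_T-\pi\|_{L^1}\ge c\vartheta$. Hence $\vartheta\le C\epsilon$. By Jensen's inequality, the costs are at least

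$$
c_0\int_{T-1/8}^T\delta_{\ell(t)}^{-\gamma/\alpha}\,\mathrm dt\ge c\,\vartheta^{-\gamma/\alpha}\gtrsim\epsilon^{-\gamma/\alpha}.
$$

Steps 4 and 5 prove the lower bound. The statement about (12) follows from Proposition 1. ∎

## 5 An example started from the prior: Locating a front

Consider a rectangular pulse transported around a periodic domain. Its initial position $x=\theta_1$ is unknown, and one sensor is read at a fixed time. With $\Omega_\pm$ as in Section 4, the forward model is $G=\mathbf 1_{\Omega_-}$.

As a simple model of numerical diffusion, let $G_\ell$ be the convolution of $G$ in $x$ with $w_\ell^{-1}\varphi(\cdot/w_\ell)$. Here $\varphi$ is a smooth even probability density supported in $[-1,1]$, and $w_\ell=\frac1{16}s^{-2\alpha\ell}$. With $y=0$ and $a=1/(2\Gamma)$, the potentials are $V_\ell=aG_\ell^2$, and $\pi(\Omega_+)=e^a/(1+e^a)$.

Assumption 2 holds with $r=1$. The difference $\pi^{(\ell)}-\pi$ is bounded on $S_{w_\ell}$ and is $O(w_\ell)$ elsewhere. Its $L^2$ norm is at least $c\sqrt{w_\ell}$, because $\pi$ jumps while $\pi^{(\ell)}$ has slope $O(1/w_\ell)$. Hence Assumption 3 holds with $\beta=\omega=2\alpha$.

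**Theorem 2.** *Fix $a>0$, let Assumption 1 hold, and let $\mu_0=1$ be the prior. For this problem, the solution of (2) with target $\pi^{(\ell)}$ satisfies*

$$
\Big|\mu_t(\Omega_+)-\frac{1+a}{2+a}\Big|\le e^{-t}+C\sqrt{w_\ell(1+t)},\qquad t\ge0. \tag{18}
$$

*Moreover, as $\epsilon\to0$,*

$$
c^*_{\rm SL}(\epsilon)\asymp\epsilon^{-\gamma/\alpha-2}\log\epsilon^{-1},\qquad c^*_{\rm ML}(\epsilon)\lesssim\epsilon^{-\max\{\gamma/\alpha,\ 1+\gamma/(2\alpha)\}}.
$$

*Proof.* The two upper bounds on the costs follow from Propositions 1 and 3. For the rest we use (13) and (14). Set

$$
x_\pm=\tfrac14\pm w,\qquad u(t)=2\int_0^{x_+}\mu_t,\qquad u_a=\frac{1+a}{2+a},\qquad F=I(\tfrac12).
$$

Since $g=0$ initially and $V_\ell'\ge0$, the density is nonincreasing on $[0,\frac12]$. Thus $\mu(x)\le1/(2x)$. In particular, $\mu\le4$ on $[x_-,\frac12]$ and $F\le4a$. Evaluating (13) at a maximum shows that $\mu\le1+4a$ everywhere. Hence $|\dot\mu|\le C$ along particle paths, and $u=\mu_t(\Omega_+)+O(w)$.

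We have $\bar I=F/2+O(w)$. Integrating (13) over $[x_+,\frac12]$ gives

$$
v(x_+)=\tfrac18(4u-2-F)+O(w),\qquad \dot u=-2\mu(x_+)v(x_+). \tag{19}
$$

*Lower bound for $u$.* Monotonicity gives $\mu(x_+)\ge2(1-u)$ and $F\ge2a(1-u)$. By (19), $v(x_+)\le\frac{2+a}4(u-u_a+Cw)$. Whenever the right-hand side is negative, we have $\mu(x_+)\ge2/(2+a)$ and so $\dot u\ge u_a-Cw-u$. Therefore $u(t)\ge u_a-Cw-e^{-t}$.

*Upper bound for $u$.* Let $u^*(t)=\max_{[0,t]}u$. Label the particle at $X$ by the conserved quantity $2\int_0^X\mu$. Particles with labels at least $u^*(t)$ have stayed in $[x_+,\frac12]$ up to time $t$. By (14), they have $g=0$ and hence a common density at time $t$.

We claim that, for $0<h\le1$,

$$
u^*(t+h)\le\max\{u^*(t)+16w,\ u_a+C(h+w)\}. \tag{20}
$$

Suppose that $u^*(t+h)>u^*(t)+16w$. Let $t'\in(t,t+h]$ be the first time with $u(t')=u^*(t+h)$. Then $\dot u(t')\ge0$, so $v(x_+)\le0$ at time $t'$.

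The labels in $[x_-,x_+]$ span at most $16w$. All particles in $[x_-,\frac12]$ at time $t'$ therefore had a common density at time $t$, and their densities now differ by at most $Ch$. Their average over $[x_+,\frac12]$ is $2(1-u)+O(w)$, so $F=2a(1-u)+O(h+w)$. Inserting this into (19) gives $u(t')\le u_a+C(h+w)$, which proves (20).

Since $u(0)\le u_a+2w$, iterating (20) gives

$$
u^*(t)\le u_a+C(h+w)+16w(1+t/h).
$$

The choice $h=\sqrt{w(1+t)}$ proves (18) when $h\le1$. Otherwise (18) is trivial.

*Lower bound for the single-level costs.* Let $u_\infty=\pi(\Omega_+)>u_a$, and fix a small $\zeta\in(0,(u_\infty-u_a)/3)$. Fix $h$ so small that the second term in (20) is below $u_\infty-2\zeta$ for all small $w$.

By (5), $u(t)$ tends to $u_\infty+O(w)$. By (20), the sequence $u^*(nh)$ crosses the interval $[u_\infty-2\zeta,u_\infty-\zeta]$ in steps of at most $16w$. Hence there are at least $c\zeta/w$ indices $n$ with

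$$
u^*(nh)<u^*((n+1)h)\in[u_\infty-2\zeta,\,u_\infty-\zeta].
$$

Because $\int_0^\infty D^2\,\mathrm dt\le E(0)\le a$, one of the corresponding intervals $[nh,(n+1)h]$ has $\int D^2\,\mathrm dt\le Cw/\zeta$. On it, $u$ attains the value $u^*((n+1)h)$. Since $|\dot u|\le CD$, it varies there by $o(1)$ as $w\to0$.

This interval thus contains a time $t_1$ with $D=o(1)$ and $-3\zeta\le p\le-\zeta/2$. For small $w$, Lemmas 1 and 2 give, at time $t_1$,

$$
E\le C\zeta^2,\qquad Y_\sigma^-\ge\zeta/2-C\zeta(\zeta+\sigma+\sqrt w),
$$

with $C$ independent of $\zeta$. For small fixed $\zeta$ and $\sigma$, we get $E\le e_*$ and $Y^-_\sigma\ge\zeta/4$.

Lemma 3(iii) now gives $|q(t)|\ge ce^{-Cwt}$ for $t\ge t_1$. For $t\le t_1$ we have $u\le u_\infty-\zeta$ and so $|p|\ge\zeta/2$. By (1) and (4), $\mathrm d_{\rm Hell}(\mu_t,\pi^{(\ell)})\ge ce^{-Cwt}$ for all $t\ge0$. The lower bound follows as in Proposition 1. ∎

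**Discussion of the example.** For $1\ll t\ll1/w_\ell$, single-level SVGD reports the odds $1+a$ for the two sides, while the posterior odds are $e^a$. Particles cross the layer before their density can adjust, so the force $\int\mu V_\ell'$ is evaluated with the upstream density. Such a dependence on the profile inside a jump is familiar from nonconservative products [6].

If $\gamma\ge2\alpha$, MLSVGD has costs $O(\epsilon^{-\gamma/\alpha})$, which is the order of one unit of time on the finest level. The speedup is then at least of order $\epsilon^{-2}\log\epsilon^{-1}$.

## 6 Conclusions

For the hierarchies of Section 3.1 and the mean-field flow (2), the worst-case cost exponent of MLSVGD is $\max\{\gamma/\alpha,(\gamma+\omega)/\beta\}$, compared with $(\gamma+\omega)/\alpha$ for single-level SVGD. The optimal exponent is attained by settling the mass on the two sides of the jump on an intermediate level. Balancing the errors on every level can lose the whole polynomial gain.

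The lower bound concerns coarse-to-fine schedules with the fixed kernel $k$. It does not cover schedules that return to coarser levels, or kernels weighted by the current target as in [4]. Smooth kernels, discrete time, and finitely many particles are also outside the analysis. Like the tolerances analyzed in [1], ours refer to KL divergences, so an implementation needs a computable substitute.

## References

[1] T. Alsup, L. Venturi, and B. Peherstorfer. Multilevel Stein variational gradient descent with applications to Bayesian inverse problems. arXiv:2104.01945, 2021.

[2] T. Alsup, T. Hartland, B. Peherstorfer, and N. Petra. Further analysis of multilevel Stein variational gradient descent with an application to the Bayesian inference of glacier ice models. arXiv:2212.03366, 2022.

[3] F. Bornemann and P. Deuflhard. The cascadic multigrid method for elliptic problems. *Numer. Math.*, 75, 1996.

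[4] J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.

[5] L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.

[6] G. Dal Maso, P. G. LeFloch, and F. Murat. Definition and weak stability of nonconservative products. *J. Math. Pures Appl.*, 74, 1995.

[7] F. D'Angelo and V. Fortuin. Annealed Stein variational gradient descent. arXiv:2101.09815, 2021.

[8] R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, 98, 1989.

[9] A. Duncan, N. Nüsken, and L. Szpruch. On the geometry of Stein variational gradient descent. *J. Mach. Learn. Res.*, 24, 2023.

[10] G. P. Galdi. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*. Springer, 2nd edition, 2011.

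[11] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

[12] P.-L. Lions. *Mathematical Topics in Fluid Mechanics, Vol. 2: Compressible Models*. Oxford University Press, 1998.

[13] Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

[14] Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

[15] A. J. Majda and A. L. Bertozzi. *Vorticity and Incompressible Flow*. Cambridge University Press, 2002.

[16] F. Otto and M. G. Reznikoff. Slow motion of gradient flows. *J. Differential Equations*, 237, 2007.

[17] A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[18] S. Weissmann, A. Wilson, and J. Zech. Multilevel optimization for inverse problems. arXiv:2204.13732, 2022.

[19] S. Weissmann and J. Zech. On the mean-field limit for Stein variational gradient descent: stability and multilevel approximation. arXiv:2402.01320, 2024.

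[20] L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

## A Global smooth solutions

The argument is standard, and constants in this appendix may depend on $V$. A maximum principle is used for the same purpose in [5], for the kernel $k-1$.

The map $\mu\mapsto v$ in (2) is linear and bounded from $H^n$ to $H^{n+1}$. For integers $n>d/2+1$, the energy method [15, Chapter 3] gives a unique local solution in $H^n$. The commutator estimate and the logarithmic bound for singular integrals give

$$
\frac{\mathrm d}{\mathrm dt}\|\mu\|_{H^n}\le C(\|\nabla v\|_\infty+\|\mu\|_\infty)\|\mu\|_{H^n},\qquad \|\nabla v\|_\infty\le C(1+\|\mu\|_\infty)\log(e+\|\mu\|_{H^n}).
$$

It therefore suffices to bound $\|\mu\|_\infty$. Positivity and mass are preserved by the flow, and

$$
\nabla\cdot v=\mu-1-\sum_i\partial_ik*(\mu\,\partial_iV).
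$$

Since $\nabla k\in L^{(d+1)/d}$, the sum is bounded by $C\|\mu\|_{L^{d+1}}\le C\|\mu\|_\infty^{d/(d+1)}$. Thus $\partial_t\mu=-\mu\nabla\cdot v<0$ at every sufficiently large maximum of $\mu$, and the solution is global.

## B Lemma 1 and proof

In Appendices B–D, we write $\eta=\pi^{(\ell)}$ and $f=\mu/\eta$. Constants depend only on $A$, $r$, $\chi$, and the geometry, except for $\sigma_0$ and $y_0$ in Lemma 3(iv).

**Lemma 1.** *Let Assumption 2 hold. Set $U_\pm=\Omega_\pm\cup S_w$ and $\bar f_\pm=\mu(\Omega_\pm)/\eta(\Omega_\pm)$. Then*

$$
\|f-\bar f_\pm\|_{L^2(U_\pm)}\le CD,\qquad E\le C(D^2+p^2),\qquad E\le Cw^{-1}D^2 .
$$

*Proof.* We use Bogovskii's theorem [10, Section III.3]. On a bounded connected Lipschitz domain $U$, every $\rho\in L^2(U)$ with zero integral equals $\nabla\cdot W$ for some $W\in H^1_0(U)^d$ with $\|W\|_{H^1}\le C_U\|\rho\|_{L^2}$. For $d=1$, $W$ is an antiderivative. The theorem extends to smooth connected domains in $\Theta$ by splitting $\rho$ into finitely many pieces of zero integral, each supported in a Lipschitz subdomain within a chart.

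The constant for $U=U_\pm$ is uniform in $w\le w_0$. To see this, take a fixed smooth vector field that agrees on $S_{w_0}$ with the gradient of the signed distance, pointing out of $\Omega_\pm$. Its time-$w$ flow $\Xi$ maps $\Omega_\pm$ onto $U$, and $\Xi$ and $\Xi^{-1}$ are uniformly bounded in $C^2$. We solve $\nabla\cdot\widehat W=(\rho\circ\Xi)\det\nabla\Xi$ on the fixed domain $\Omega_\pm$. The Piola transform $W\circ\Xi=(\nabla\Xi)\widehat W/\det\nabla\Xi$ then satisfies $\nabla\cdot W=\rho$ with a uniform bound.

Apply this to $\rho=\eta(f-f_U)$, where $f_U=\mu(U)/\eta(U)$, and extend $W$ by zero. The field $W$ vanishes at one end of almost every normal segment of $S_w$. The one-dimensional Poincaré inequality gives $\|W\|_{L^2(S_w)}\le Cw\|\nabla W\|_{L^2}$. By Assumption 2, the field $\phi=W/\eta$ therefore satisfies

$$
\|\phi\|_{\mathcal H}\le C\|W\|_{H^1}+Cw^{-1}\|W\|_{L^2(S_w)}\le C\|f-f_U\|_{L^2(U)}.
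$$

By (3),

$$
\int_U\eta(f-f_U)^2=\int f\,\nabla\cdot(\eta\phi)\le D\|\phi\|_{\mathcal H}.
$$

Hence $\|f-f_U\|_{L^2(U)}\le CD$. Averaging over $\Omega_\pm$ with weight $\eta$ gives $|\bar f_\pm-f_U|\le CD$, which proves the first claim.

The second claim follows from $E\le\int\eta(f-1)^2$ and $\bar f_\pm-1=\pm p/\eta(\Omega_\pm)$.

Finally, $S_w$ lies in both $U_+$ and $U_-$, so $|\bar f_+-\bar f_-|\,|S_w|^{1/2}\le CD$. Since $|p|\le|\bar f_+-\bar f_-|$, we get $p^2\le CD^2/w$. This proves the third claim. ∎

## C Lemma 2 and proof

**Lemma 2.** *Let Assumption 2 hold. Then $|q-p|\le C(E+\sqrt{wE})$. Moreover, there are $C_1\ge1$ and $e_*,w_*>0$ such that (6) and (7) hold whenever $E\le e_*$ and $w\le w_*$.*

*Proof.* Let $\Psi(z)=z\big(\chi(\log(z/r))-\mathbf 1_{\Omega_+}\big)$, so that $q-p=\int(\Psi(\mu)-\Psi(\eta))$.

Outside $S_w$ we have $\Psi(\eta)=0$, and $\Psi(\mu)=0$ unless $|\log f|\ge\frac1{2A}$. In that case $|\Psi(\mu)|\le\mu\le C(\sqrt\mu-\sqrt\eta)^2$. By (1), this region contributes at most $CE$.

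On $S_w$, we use that $\Psi$ is Lipschitz in $z$ and that

$$
|\mu-\eta|\le(\sqrt\mu-\sqrt\eta)^2+2\sqrt\eta\,|\sqrt\mu-\sqrt\eta|.
$$

This region contributes at most $C(E+\sqrt{wE})$, which proves the first claim.

Thus $|q-p|\le C(\sqrt{e_*}+\sqrt{w_*})\sqrt E$. For small $e_*$ and $w_*$, Pinsker's inequality $2p^2\le E$ gives $q^2\le E$. Lemma 1 gives $E\le C(D^2+q^2)+E/2$. This proves (6).

Along particle paths, $\log\mu$ has derivative $-\nabla\cdot v$. Hence

$$
\dot q=-\int\mu\,\chi'\Big(\log\frac\mu r\Big)\big(\nabla\cdot v+v\cdot\nabla\log r\big).
$$

The integrand vanishes outside $N=\{|\log(\mu/r)|\le\frac1{2A}\}$, and $\mu\le C$ on $N$. The Cauchy–Schwarz inequality gives $|\dot q|\le C|N|^{1/2}D$.

On $N\setminus S_w$ we have $|\log f|\ge\frac1{2A}$, while $|\bar f_\pm-1|\le C\sqrt{e_*}$. For small $e_*$, it follows that $|f-\bar f_\pm|\ge c$ on $(N\cap\Omega_\pm)\setminus S_w$. Lemma 1 and Chebyshev's inequality give $|N|\le C(w+D^2)$, which proves (7). ∎

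## D Lemma 3 and proof

**Lemma 3.** *Let Assumption 2 hold. After decreasing $e_*$, there are constants $C_2,C_3,\kappa>0$ such that (i)–(iii) hold for every solution of (2) on a level with $w\le w_*$ and $E(0)\le e_*$, and such that (iv) holds.*

*(i) The integral of $|\dot q|$ over all fast times is at most $C_2(w+E(0))$. For every $T>0$,*

$$
\int_0^TD\,\mathrm dt\le C_2\Big(\sqrt{E(0)}+\sqrt T\max_{[0,T]}|q|\Big).
$$

*(ii) Let $Q=|q(0)|+C_2(w+E(0))$. As long as $E(t)>2C_1Q^2$, we have $|q(t)|\le Q$ and $E(t)\le e^{-t/(2C_1)}E(0)$.*

*(iii) If $C_3\sqrt w\le\sigma\le1/C_3$ and $Y_\sigma^\pm(0)>0$, then $Y^\pm_\sigma(t)\ge e^{-C_3wt/\sigma}Y^\pm_\sigma(0)$ for all $t\ge0$.*

*(iv) If Assumption 3 holds and $\mu_0$ is misweighted, then there are a sign, $\sigma_0\in(0,1/C_3]$, and $y_0>0$ such that $\mu_0$ satisfies $E\le e_*$ and $Y_\sigma^\pm\ge y_0$ on all sufficiently fine levels, for all $0<\sigma\le\sigma_0$.*

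*Proof.* If $E$ vanishes at some time, the solution is stationary from then on. We may therefore assume that $E>0$. At fast times, (6) gives

$$
D^2\ge E/(2C_1). \tag{21}
$$

Let $t_1\in[0,\infty]$ be the infimum of the times that are not fast. If $t_1<\infty$, then $E(t_1)\le2C_1q(t_1)^2$.

(i) At fast times, (21) gives

$$
D\le\sqrt{2C_1}\,\frac{D^2}{\sqrt E}=-2\sqrt{2C_1}\,\frac{\mathrm d}{\mathrm dt}\sqrt E .
$$

The integral of $D$ over the fast times is thus at most $C\sqrt{E(0)}$. With (7) and $2\sqrt{wE(0)}\le w+E(0)$, this gives the first claim. If $t_1<T$, the Cauchy–Schwarz inequality gives

$$
\int_{t_1}^TD\,\mathrm dt\le\sqrt{TE(t_1)}\le\sqrt{2C_1T}\,|q(t_1)|.
$$

All times before $t_1$ are fast, so the second claim follows.

(ii) Up to time $t_1$, part (i) gives $|q|\le Q$, and (21) gives the exponential decay. From $t_1$ on, $E\le E(t_1)\le2C_1Q^2$.

(iii) Write $Y=Y^\pm_\sigma$, and consider a time with $Y>0$. By (7),

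$$
\dot Y\ge-C_1\sqrt w\,D+\frac{\sigma D^2}{2\sqrt E}. \tag{22}
$$

If the time is fast and $C_3^2\ge8C_1^3$, then (21) shows that the right-hand side is nonnegative.

If the time is not fast, then $\pm q>\sqrt{E/(2C_1)}$. For small $e_*$ and large $C_3$, we get

$$
Y\ge\big((2C_1)^{-1/2}-4C_1\sqrt{e_*}-\sigma\big)\sqrt E\ge\tfrac12(2C_1)^{-1/2}\sqrt E .
$$

Minimizing the right-hand side of (22) over $D$ gives $\dot Y\ge-C_1^2w\sqrt E/(2\sigma)\ge-C_3wY/\sigma$.

Thus $\dot Y\ge-C_3wY/\sigma$ whenever $Y>0$, and the claim follows.

(iv) Let $E_\infty=\mathrm{KL}(\mu_0\|\pi)$ and $p_\infty=\mu_0(\Omega_+)-\pi(\Omega_+)$. From $2p_\infty^2\le E_\infty<\kappa|p_\infty|$ we get $p_\infty\ne0$ and $E_\infty<\kappa^2/2$. The latter is below $e_*$ for small $\kappa$.

At $\mu_0$, we have $E\to E_\infty$ and $p\to p_\infty$ as $\ell\to\infty$. Choose the sign of $p_\infty$. By Lemma 2,

$$
\liminf_{\ell\to\infty}Y_\sigma^\pm\ge(1-C\kappa)|p_\infty|-\sigma\sqrt{E_\infty}.
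$$

For $\kappa\le1/(2C)$ and a sufficiently small $\sigma=\sigma_0$, the right-hand side is positive. Since $Y^\pm_\sigma$ increases as $\sigma$ decreases, the claim follows. ∎
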